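# When Many Small Clouds Suffice: Minimax Rates for Learning Low-Dimensional Meta-Distributions on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models of distributions are trained on $n$ point clouds of $N$ points each. On a compact manifold of dimension $d>2p$, one cloud determines its law only to accuracy $N^{-1/d}$ in $W_p$. We determine how well the meta-distribution can be learned when it lives on an unknown subset of Wasserstein space with integer covering dimension $k\ge p$. For $k\ne 2p$ and $n$ at most polynomial in $N$, the minimax risk in the Wasserstein-over-Wasserstein distance is, up to constants,
$$n^{-1/\max\{k,2p\}}+(nN)^{-1/(d+k)}+N^{-1/(2p)}(\log N)^{1/(2p)-1/d}.$$
Up to logarithms, the same holds for all $n$ and for $k=2p$. Thus, given polynomially many clouds, about $\varepsilon^{-2p}$ points per cloud suffice for accuracy $\varepsilon$ in every dimension. When $1\le p\le2$ and the covering bound holds at all locations and scales, we attain the optimal exponents in polynomial time, using only the distances between observed points. No density, smoothness, separation or linear structure is assumed.

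## 1 Introduction

In a single-cell atlas, each donor is a probability distribution over cell states, seen through a few thousand cells. Conformational ensembles and collections of shapes have the same form. The object to be learned is a *meta-distribution* $\mathbb P$, that is, a law on probability measures over a manifold $\mathcal M$. It is hidden behind two layers of sampling: only $n$ measures are drawn from $\mathbb P$, and only $N$ points from each.

Riemannian Wasserstein Entropic Flow Matching (RWEFM), due to Haviv et al. (2026), generates such distributions by transporting a finite-dimensional family of source measures. Its theory treats the flow at the population level, and the estimation of one transport map from one pair of clouds. It leaves open how accurately $\mathbb P$ can be learned at all. The question matters for their single-cell experiment, which uses clouds of $5{,}000$ cells on a sphere of dimension $127$. Estimating one measure to accuracy $\varepsilon$ takes $\varepsilon^{-d}$ points in the worst case. Even the distance between two measures is nearly as hard to estimate (Niles-Weed and Rigollet, 2022), so similar clouds cannot be found by comparing them in pairs.

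We show that this obstacle disappears when the clouds are analyzed jointly. Let $d>2p$ and let $\mathbb P$ have intrinsic dimension $k\ge p$. Up to logarithmic factors, accuracy $\varepsilon$ is attainable if and only if
$$n\gtrsim\varepsilon^{-\max\{k,2p\}},\qquad N\gtrsim\varepsilon^{-2p},\qquad nN\gtrsim\varepsilon^{-(d+k)}.$$
The exponent $d$ appears only in the total number of points, and these points may be spread over many small clouds.

**Contributions.** **(i)** We prove an oracle inequality for denoising an arbitrary collection of point clouds in $W_p$, for $d>2p$ (Theorem 1). **(ii)** We find the minimax rate for $k$-dimensional meta-distributions. It is exact up to constants when $k\neq2p$ and $n$ is at most polynomial in $N$, and up to logarithms otherwise (Theorem 4). **(iii)** For $1\le p\le2$ and supports that are $k$-dimensional at all locations and scales, we attain this rate up to logarithms in polynomial time (Theorem 5). The main tool is a class of linear test functions that detects $W_p$ and can be searched by convex programming.

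## 2 Background and Related Work

### 2.1 Meta-Distributions on Riemannian Manifolds

Let $(\mathcal M,g)$ be a compact connected Riemannian manifold of dimension $d$, with geodesic distance $d_g$ scaled to have diameter one. Throughout,
$$1\le p<d/2 .$$
For $d\le2p$, each cloud already estimates its own law at rate $N^{-1/(2p)}$ up to a logarithm (Lemma 6).

We write $W_p$ for the Wasserstein distance on $\mathcal P(\mathcal M)$, and $\mathbb W_p$ for the $p$-Wasserstein distance on laws over $(\mathcal P(\mathcal M),W_p)$. We abbreviate $\mu(f)=\int f\,d\mu$. Two $n$-tuples of measures are compared by
$$\mathsf D(\alpha,\beta)=\Big(\frac1n\sum_{i=1}^nW_p^p(\alpha_i,\beta_i)\Big)^{1/p}.$$

**Definition (Intrinsic dimension).** The class $\mathcal C(k,A)$ consists of the meta-distributions whose support can be covered by at most $A\varepsilon^{-k}$ sets of $W_p$-diameter at most $\varepsilon$, for all $0<\varepsilon\le1$. The subclass $\mathcal D(k,A)$ requires that every subset of the support of diameter at most $R$ can be covered by at most $A(R/\varepsilon)^k$ such sets, for all $0<\varepsilon\le R$.

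These are bounds on the box dimension and the Assouad dimension. For suitable $A$, the output law of a Lipschitz generator $[0,1]^k\to(\mathcal P(\mathcal M),W_p)$ lies in $\mathcal C(k,A)$, whatever the latent law. If the generator is bi-Lipschitz, it lies in $\mathcal D(k,A)$.

### 2.2 Statistical Estimation from Point Clouds

Let $\nu_1,\dots,\nu_n$ be iid from $\mathbb P$. Given these measures, we observe independent points $X_{i1},\dots,X_{iN}\sim\nu_i$, where $N\ge2$. The minimax risk of a class $\mathcal F$ is
$$\mathfrak R(\mathcal F)=\inf_{\widehat{\mathbb P}}\sup_{\mathbb P\in\mathcal F}\big(\mathbb E\,\mathbb W_p^p(\widehat{\mathbb P},\mathbb P)\big)^{1/p}.$$

A *batch* consists of the same number $N'$ of points from every cloud. For nonempty $I\subset[n]$, we write $\nu_I=|I|^{-1}\sum_{i\in I}\nu_i$, and $\hat\nu_I$ for the empirical measure of the batch points of the clouds in $I$. We set $L=\log(enN)$. Constants $c,C$ depend only on $\mathcal M$ and $p$, and on $k$ and $A$ when these appear.

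The natural baseline processes each cloud separately and returns $n^{-1}\sum_i\delta_{\Phi(X_i)}$ for some map $\Phi$. When $\mathbb P=\delta_\nu$, its risk equals the risk of $\Phi$ as an estimator of $\nu$. This is at least $cN^{-1/d}$ in the worst case (Singh and Póczos, 2018), however large $n$ is. The same limit applies to a generator that exactly reproduces the law of the training clouds.

### 2.3 Related Work

**Generative Modeling of Distributions.** Flows on spaces of measures were developed by Atanackovic et al. (2025), Haviv et al. (2025, 2026) and Piening et al. (2026). The superposition principle of Pinzi and Savaré (2025) justifies them at the population level. Our results concern the data that any such model needs.

**Estimation of Meta-Distributions.** Catalano and Lavenant (2024) show that, without structure, the empirical meta-measure can converge in $\mathbb W_1$ more slowly than any power of $n$. They obtain the rate $n^{-1/d}+N^{-1/d}$ in a smaller distance, and Akbari et al. (2026) obtain dimension-free exponents in a sliced distance. Nguyen (2016) studies borrowing of strength for hierarchical Dirichlet processes. Ho et al. (2017) prove consistency of Wasserstein clustering of grouped data.

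**Mixtures from Grouped Samples.** Mixtures with $m$ components are identifiable from $2m-1$ points per group (Vandermeulen and Scott, 2019). The closest precedent for our work is Li, Rabani, Schulman and Swamy (2015). They learn mixtures supported on a $k$-dimensional *linear* subspace of a finite simplex, in transport distance over total variation. Their groups have about $k^{11}\varepsilon^{-10}$ points, independently of the alphabet size. We allow nonlinear supports, which typically span an infinite-dimensional space, and obtain matching upper and lower bounds.

**Borrowed Techniques.** Our selection rule adapts the minimum distance method of Yatracos (1985). A cost of $\log m$ per label also arises in graphon estimation (Gao, Lu and Zhou, 2015). The tree algorithm is related to those of Dasgupta and Freund (2008) and to the multi-filter of Diakonikolas, Kane and Stewart (2018). Our test functions resemble those of Hajłasz (1996), and the relaxation with logarithmic loss is in the spirit of Nemirovski, Roos and Terlaky (1999). The moment-matching lower bounds build on ideas used for binomial mixtures by Vinayak et al. (2019) and for Gaussian mixtures by Regev and Vijayaraghavan (2017).

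## 3 Wasserstein Pooling

Both of our estimators choose a partition $\Pi$ of the clouds and pool the points within each block. If $B(i)$ denotes the block containing $i$, they return
$$\alpha^\Pi=(\hat\nu_{B(i)})_{i\le n},\qquad\widehat{\mathbb P}=\frac1n\sum_{i=1}^n\delta_{\alpha^\Pi_i}.$$
The difficulty is to choose $\Pi$ without reliable estimates of the distances $W_p(\nu_i,\nu_j)$.

### 3.1 Selecting a Partition

Split the data into two batches of $\lfloor N/2\rfloor$ points per cloud. From the first, form the list $\mathcal A$ of tuples $\alpha^\Pi$ for all partitions with at most $\bar m$ blocks. Let $\hat\nu_i'$ be the empirical measure of cloud $i$ in the second batch. Define
$$Sf(x)=\sup_{y\in\mathcal M}\big[f(y)-4^{p-1}d_g(x,y)^p\big].$$
By the triangle inequality and convexity, the fourth iterate satisfies $S^4f(x)\le\sup_y[f(y)-d_g(x,y)^p]$. Kantorovich duality therefore provides, for all $\alpha,\beta\in\mathcal A$, continuous functions $\varphi_i=\varphi_i^{\alpha,\beta}$ with
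$$W_p^p(\alpha_i,\beta_i)\le\alpha_i(\varphi_i)-\beta_i(S^4\varphi_i).\tag{1}$$
Let $\mathcal T$ be the set of all tuples $(S^2\varphi_i^{\alpha,\beta})_{i\le n}$. We select a minimizer $\hat\alpha\in\mathcal A$ of
$$\operatorname{score}(\beta)=\max_{f\in\mathcal T}\ \frac1n\sum_{i=1}^n\big[\hat\nu_i'(f_i)-\beta_i(S^2f_i)\big].$$

**Theorem 1 (Oracle inequality).** *Let $1\le p<d/2$ and fix arbitrary $\nu_1,\dots,\nu_n\in\mathcal P(\mathcal M)$. Define their quantization error by*
$$Q_m^p=\min_{a_1,\dots,a_m\in\mathcal P(\mathcal M)}\frac1n\sum_i\min_{b\le m}W_p^p(\nu_i,a_b).$$
*Then*
$$\mathbb E\,\mathsf D^p(\hat\alpha,\nu)\le C\min_{m\le\bar m}\Big[Q_m^p+\Big(\frac m{nN}\Big)^{p/d}\Big]+C\,\frac{(1+\log\bar m)^{1/2-p/d}}{\sqrt N}.$$

The bracket bounds the error of an oracle that knows the best partition. The last term is the price of finding it. With $\bar m=n$, the estimator needs no knowledge of $d$ or of the intrinsic dimension. The proof is in Appendix A.

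### 3.2 Linear Test Functions for $W_p$

Searching all partitions takes exponential time. To avoid this, we look for functions whose integrals vary across clouds, since one integral can be estimated from a small cloud. For $p=1$, Lipschitz functions serve. For $p>1$, the distance is not a norm, and the slope of the test function must adapt to the measure.

**Definition (Admissible pair).** Let $1\le p\le2$. A pair $(f,\rho)$ of functions on $\mathcal M$ is *admissible* if $\rho$ is nonnegative and $1$-Lipschitz, and
$$|f(x)-f(y)|\le d_g(x,y)\big(\rho(x)+d_g(x,y)\big)^{p-1}\quad\text{for all }x,y.$$
We write $r(\mu)=\|\rho\|_{L^p(\mu)}$.

**Proposition 2 (Linearization).** *Let $1\le p\le 2$ and $W=W_p(\mu,\mu')$. Every admissible pair satisfies*
$$|r(\mu)-r(\mu')|\le W,\qquad|\mu(f)-\mu'(f)|\le W\,(r(\mu)+W)^{p-1}.\tag{2}$$
*If $\mu$ and $\mu'$ are finitely supported, some admissible pair has $r(\mu)\le W$ and $\mu'(f)-\mu(f)\ge W^p/64$.*

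For a block $B$, let $\mathsf E_j$ denote the average over $j\in B$. For $0<q\le1$, define
$$\|z\|_{(q)}=\max\{\mathsf E_j\,u_jz_j:\ |u_j|\le1,\ \mathsf E_j\,u_j^2\le q\},\qquad V_q(f)=\big\|(\hat\nu_j(f)-\hat\nu_B(f))_{j\in B}\big\|_{(q)}.$$
The quantity $V_q(f)$ is large when $f$ distinguishes a fraction $q$ of the block from the rest.

**Proposition 3 (Search).** *Let $1\le p\le2$. Given $B$ and $R,q\in(0,1]$, one can compute in polynomial time an admissible pair with $r(\hat\nu_B)\le R$ whose value $V_q(f)$ is at least $c/L$ times the supremum over all such pairs.*

Both propositions are proved in Appendix B. As usual, running times count distance evaluations and treat explicit convex programs of polynomial size as solvable within a constant factor in polynomial time. For $p=1$ and $p=2$, our programs are semidefinite.

### 3.3 Algorithm and Implementation

Let $\mathcal G$ be the set of pairs $(R,q)$ of powers of $1/2$ in $[1/(nN),1]$, so that $|\mathcal G|\le CL^2$. For sufficiently large constants $C_1,C_2$, set
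$$T=\lceil C_1L^5\rceil,\quad N'=\Big\lfloor\frac N{T+1}\Big\rfloor,\quad\varepsilon=(nN)^{-\frac1{d+k}}+C_2\Big(\frac L{N'}\Big)^{\frac1{2p}},\quad w=10\,|\mathcal G|\,T\varepsilon .$$
If $N\le T$, return the empirical measures of the clouds. Otherwise form disjoint batches $0,1,\dots,T$ of size $N'$. All measures $\hat\nu_I$ in the algorithm refer to batch $0$.

> **Algorithm 1: Pooling Tree**
>
> Start from the single block $[n]$. In each round $t=1,\dots,T$, do the following for every current block $B$.
>
> 1. For each $(R,q)\in\mathcal G$:
>    - Compute $(f,\rho)$ by Proposition 3.
>    - Using the empirical measures of batch $t$, form the plug-in estimates $\tilde f_j$ of $\nu_j(f)$ and $\tilde r_j$ of $r(\nu_j)$, for $j\in B$.
>    - Draw independent uniform $U,U'\in[0,1)$, and give cloud $j$ the labels
>    $$b_j=\Big\lfloor\frac{\tilde r_j}w+U\Big\rfloor,\qquad b_j'=\Big\lfloor\frac{\tilde f_j}{w^p(b_j+1)^{p-1}}+U'\Big\rfloor.$$
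> 2. Split $B$, keeping two clouds together exactly when all their labels agree.
>
> Return $\alpha^\Pi$ for the final partition $\Pi$.

The random offsets rarely separate nearby laws, so the number of blocks stays small. Proposition 3 ensures that a block with a large spread is cut substantially in each round.

## 4 Results

In this section $k\ge p$ is an integer and $A\ge A_0(\mathcal M,k,p)$. Write
$$\phi(n,N)=n^{-1/\max\{k,2p\}}+(nN)^{-1/(d+k)}+N^{-1/(2p)}.$$

### 4.1 Pooling is minimax optimal

**Theorem 4 (Minimax rate).** *Let $1\le p<d/2$.*

*(a) For all $n\ge1$ and $N\ge2$,*
$$cL^{-1}\phi(n,N)\le\mathfrak R(\mathcal D(k,A))\le\mathfrak R(\mathcal C(k,A))\le CL\,\phi(n,N).$$

*(b) If $k\ne2p$ and $n\le N^\gamma$ for a fixed $\gamma$, then*
$$\mathfrak R(\mathcal C(k,A))\asymp n^{-1/\max\{k,2p\}}+(nN)^{-1/(d+k)}+\frac{(\log N)^{1/(2p)-1/d}}{N^{1/(2p)}}.$$
*The lower constant depends also on $\gamma$. The upper bound holds for all $n$.*

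The upper bounds are attained by the estimator of Section 3.1 and are proved in Appendix A. The lower bounds are proved in Appendix C.

The first term comes from drawing finitely many measures. The second comes from resolving about $\varepsilon^{-k}$ measures with $\varepsilon^{-d}$ points each. Its lower bound holds even if the estimator is told which clouds share a law. The third term is the cost of grouping the clouds.

### 4.2 The optimal exponents are attained in polynomial time

**Theorem 5 (Polynomial-time estimation).** *Let $1\le p\le2$, $d>2p$ and $\mathbb P\in\mathcal D(k,A)$. For any fixed $\nu_1,\dots,\nu_n\in\operatorname{supp}\mathbb P$, Algorithm 1 satisfies*
$$\big(\mathbb E\,\mathsf D^p(\alpha^\Pi,\nu)\big)^{1/p}\le CL^{12}\big[(nN)^{-1/(d+k)}+N^{-1/(2p)}\big].$$
*When the $\nu_i$ are iid from $\mathbb P$, it follows that $(\mathbb E\,\mathbb W_p^p(\widehat{\mathbb P},\mathbb P))^{1/p}\le CL^{12}\phi(n,N)$. The algorithm accesses the data only through pairwise distances. Its running time is polynomial in $nN$, with degree independent of $d$ and $k$.*

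By Theorem 4(a), this is optimal on $\mathcal D(k,A)$ up to logarithms. In the $W_2$ geometry of RWEFM, with $d\ge5$, the required cloud size falls from $\varepsilon^{-d}$ to about $\varepsilon^{-4}$. The proof is in Appendix B.

## 5 Discussion

A low-dimensional meta-distribution can be learned from clouds that are individually far too small to reveal their laws. The pooled measures form a denoised training set, and a generator within distance $\delta$ of $\widehat{\mathbb P}$ inherits our bounds up to an additive $\delta$. We have not analyzed neural training, and Algorithm 1 is not tuned for practical use.

Two questions remain. We do not determine the exact logarithmic factors for $\mathcal D(k,A)$, for $k=2p$, or for superpolynomial $n$. We also do not know whether polynomial time suffices on all of $\mathcal C(k,A)$, or for $p>2$.

## Appendix A. Statistical performance of pooling

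### A.1 Sampling and convexity

The first lemma is the standard dyadic argument (Dereich et al., 2013; Weed and Bach, 2019), in the form we need.

**Lemma 6.** *Consider a compact metric space of diameter at most one that can be covered by $A\varepsilon^{-\kappa}$ sets of diameter at most $\varepsilon$, for every $\varepsilon\le1$. For each $\delta\in(0,1]$, it has a finite Borel partition into cells of diameter at most $\delta$ with the following property.*

*Let $\hat\lambda$ be the empirical measure of $s$ independent points whose laws average to $\lambda$. Put $\tilde\lambda=\sum_Q\hat\lambda(Q)\lambda(\cdot\mid Q)$, summing over cells. Then $W_p(\hat\lambda,\tilde\lambda)\le\delta$ and*
$$\mathbb E\,W_p^p(\tilde\lambda,\lambda)\le Cs^{-1/2}\sum_{j\ge1:\ 2^j\le8/\delta}2^{j(\kappa/2-p)}.$$

*Proof.* Let $J$ be the least integer with $2^{2-J}\le\delta$. For $0\le j\le J$, choose a $2^{-j}$-net of at most $A2^{j\kappa}$ points, using one point for $j=0$. Send each point of the space to a nearest point of net $J$, and each point of net $j$ to a nearest point of net $j-1$. The fibers of the composed maps form nested partitions $\mathcal Q_j$, with cells of diameter at most $2^{2-j}$. We take $\mathcal Q_J$. The first claim follows because $\hat\lambda$ and $\tilde\lambda$ give each cell the same mass.

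The measures $\tilde\lambda$ and $\lambda$ are proportional on each finest cell, so their common mass can stay in place. Match the rest within successively larger cells. After matching within a cell $Q$, the unmatched mass there is $|\hat\lambda(Q)-\lambda(Q)|$. Hence
$$W_p^p(\tilde\lambda,\lambda)\le\sum_{j=1}^J2^{(3-j)p}\sum_{Q\in\mathcal Q_j}|\hat\lambda(Q)-\lambda(Q)|.$$
Now use $\operatorname{Var}\hat\lambda(Q)\le\lambda(Q)/s$ and Cauchy–Schwarz. ∎

On $\mathcal M$, the choice $\delta=s^{-1/d}$ gives, for a batch of size $N'$,
$$\mathbb E\,W_p^p(\hat\nu_I,\nu_I)\le C(|I|N')^{-p/d}.\tag{3}$$
On the support of $\mathbb P\in\mathcal C(k,A)$, the choice $\delta=n^{-1/k}$ gives, for $\mathbb P_n=n^{-1}\sum_i\delta_{\nu_i}$,
$$\mathbb E\,\mathbb W_p^p(\mathbb P_n,\mathbb P)\le Cn^{-p/\max\{k,2p\}},\tag{4}$$
with an extra factor $\log(en)$ when $k=2p$.

Convexity of $W_p^p$ gives $W_p^p(\nu_B,a)\le\mathsf E_jW_p^p(\nu_j,a)$ for every measure $a$. Therefore
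$$\sum_{j\in B}W_p^p(\nu_j,\nu_B)\le2^p\sum_{j\in B}W_p^p(\nu_j,a).\tag{5}$$
Finally, by concavity, every partition $\Pi$ of $[n]$ satisfies
$$\sum_{B\in\Pi}\frac{|B|}n(|B|N')^{-p/d}\le\Big(\frac{|\Pi|}{nN'}\Big)^{p/d}.\tag{6}$$

### A.2 Proof of Theorem 1

Condition on the first batch. Put $H=1+\log\bar m$ and $\delta=H^{-1/d}$. Let $\tilde\nu_i$ be the reweighted version of $\nu_i$ that Lemma 6 associates with $\hat\nu_i'$. Then
$$\mathbb E\,\mathsf D^p(\tilde\nu,\nu)\le C\delta^{p-d/2}N^{-1/2}=CH^{1/2-p/d}N^{-1/2}.\tag{7}$$

For a continuous function $h$, define $h^\circ$ on each cell $Q$ by
$$h^\circ=\max\big\{h,\ \sup\nolimits_Qh-4^{p-1}\delta^p\big\}.$$
Then $h\le h^\circ\le Sh$, and $h^\circ$ oscillates by at most $4^{p-1}\delta^p$ on each cell. Let $Z$ be the maximum of
$$\Big|\frac1n\sum_i(\hat\nu_i'-\tilde\nu_i)\big((S^a\varphi_i^{\alpha,\beta})^\circ\big)\Big|$$
over $\alpha,\beta\in\mathcal A$ and $a\in\{1,2\}$.

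Condition also on the cell into which each point of the second batch falls. The points remain independent, and $\hat\nu_i'$ has conditional mean $\tilde\nu_i$. Hoeffding's lemma and $|\mathcal A|\le\bar m^n$ give
$$\mathbb EZ\le C\delta^p\sqrt{\frac{\log(4|\mathcal A|^2)}{nN}}\le CH^{1/2-p/d}N^{-1/2}.\tag{8}$$

The definition of $S$ implies $\mu(f)-\mu'(Sf)\le4^{p-1}W_p^p(\mu,\mu')$. Fix $\alpha\in\mathcal A$ and put $E=4^{p-1}\mathsf D^p(\alpha,\tilde\nu)+Z$. In the next two displays, each integral is averaged over $i$. For $f\in\mathcal T$,
$$\hat\nu'(f)\le\hat\nu'(f^\circ)\le\tilde\nu(Sf)+Z\le\alpha(S^2f)+E.$$
Thus $\operatorname{score}(\alpha)\le E$. For $\varphi=\varphi^{\alpha,\hat\alpha}$,
$$\hat\nu'(S^2\varphi)\ge\hat\nu'((S\varphi)^\circ)\ge\tilde\nu(S\varphi)-Z\ge\alpha(\varphi)-E.$$
By (1), $\operatorname{score}(\hat\alpha)\ge\mathsf D^p(\alpha,\hat\alpha)-E$. Since $\hat\alpha$ minimizes the score, $\mathsf D^p(\alpha,\hat\alpha)\le2E$. The triangle inequality gives
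$$\mathsf D^p(\hat\alpha,\nu)\le C\big[\mathsf D^p(\alpha,\nu)+\mathsf D^p(\tilde\nu,\nu)+Z\big].$$

Take $\alpha=\alpha^\Pi$, where $\Pi$ groups the $\nu_i$ by their nearest center in the definition of $Q_m$. This partition is deterministic. By (3), (5) and (6),
$$\mathbb E\,\mathsf D^p(\alpha,\nu)\le C\big[Q_m^p+(m/(nN))^{p/d}\big].$$
Together with (7) and (8), this proves the theorem. ∎

### A.3 Proof of the upper bounds in Theorem 4

Let $\varepsilon=\max\{(nN)^{-1/(d+k)},N^{-1/2}\}$ and $m=\bar m=\lfloor A\varepsilon^{-k}\rfloor$. Almost surely $Q_m\le\varepsilon$. Also $m/(nN)\le A\varepsilon^d$ and $1+\log\bar m\le C\log N$. Apply Theorem 1 conditionally on the $\nu_i$. The bounds follow from (4) and $\mathbb W_p(\widehat{\mathbb P},\mathbb P_n)\le\mathsf D(\hat\alpha,\nu)$. ∎

## Appendix B. Analysis of the pooling tree

Throughout this appendix $1\le p\le2$. We use the following inequalities for $a,b\ge0$:
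$$(a+b)^p\le2(a^p+b^p),\qquad(a+b)^{p-1}\le a^{p-1}+b^{p-1},\qquad(a+b)^p-a^p\ge b(a+b)^{p-1}\ge b^p.$$

### B.1 Construction of admissible pairs

**Lemma 7 (Envelope).** *Let $\mathcal X\subset\mathcal M$ be finite. Suppose $b:\mathcal X\to[0,\infty)$ and $\varphi:\mathcal X\to\mathbb R$ satisfy*
$$\varphi(x)-\varphi(x')\le(b(x)+d_g(x,x'))^p\quad\text{for all }x,x'\in\mathcal X.$$
*For $y\in\mathcal M$, define*
$$\rho(y)=\min_{x\in\mathcal X}[b(x)+d_g(x,y)],\qquad f(y)=\min_{x\in\mathcal X}\big\{\varphi(x)+4\big[(\rho(x)+d_g(x,y))^p-\rho(x)^p\big]\big\}.$$
*Then $(f/64,\rho)$ is admissible, and $\rho\le b$ and $f\le\varphi$ on $\mathcal X$. If $(\varphi,\rho)$ satisfies the admissibility inequality on $\mathcal X$, then $f=\varphi$ on $\mathcal X$.*

*Proof.* The function $\rho$ is nonnegative and $1$-Lipschitz. Taking $x=y$ gives the two inequalities on $\mathcal X$. The last assertion follows from the third elementary inequality above.

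Fix $y$. Let $x$ attain $\rho(y)$, let $x'$ attain $f(y)$, and put $t=d_g(x',y)$. Since $\rho(x)+d_g(x,y)\le\rho(y)$,
$$\varphi(x')+4t^p\le f(y)\le\varphi(x)+4\rho(y)^p.$$
The hypothesis gives $\varphi(x)-\varphi(x')\le(\rho(y)+t)^p\le2\rho(y)^p+2t^p$. Hence $t\le3\rho(y)$, and so $\rho(x')+t\le7\rho(y)$.

If $d_g(y,y')=\delta$, using $x'$ as a competitor at $y'$ yields
$$f(y')-f(y)\le4p\,\delta\,(7\rho(y)+\delta)^{p-1}.$$
Exchange $y$ and $y'$, and use $\rho(y')\le\rho(y)+\delta$. This gives $|f(y)-f(y')|\le64\,\delta(\rho(y)+\delta)^{p-1}$. ∎

**Proof of Proposition 2.** Integrate against an optimal coupling. The inequalities in (2) are then those of Minkowski and Hölder.

For the second claim, choose optimal dual variables $\varphi$ on $\mathcal X=\operatorname{supp}\mu$ and $\psi$ on $\operatorname{supp}\mu'$. They satisfy $\psi(y)-\varphi(x)\le d_g(x,y)^p$, with equality on the support of an optimal plan. Let $y_x$ be a nearest point to which this plan sends mass from $x$, and put $b(x)=d_g(x,y_x)$. Then $\mu(b^p)\le W^p$, and
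$$\varphi(x)\le\psi(y_x)\le\varphi(x')+(b(x)+d_g(x,x'))^p.$$
Lemma 7 gives $f,\rho$ with $r(\mu)\le W$ and $f\le\varphi$ on $\mathcal X$. On $\operatorname{supp}\mu'$, we have $f(y)\ge\min_x[\varphi(x)+d_g(x,y)^p]\ge\psi(y)$. Thus $\mu'(f)-\mu(f)\ge W^p$, and $(f/64,\rho)$ is the required pair. ∎

**Proof of Proposition 3.** Let $\mathcal X=\operatorname{supp}\hat\nu_B$. Over Euclidean vectors $(F_x)_{x\in\mathcal X}$, $(a_j)_{j\in B}$ and numbers $v_x\ge0$, maximize
$$\mathsf E_j\langle a_j,Z_j\rangle,\qquad Z_j=\hat\nu_j(F)-\hat\nu_B(F),$$
subject to
$$|F_x-F_y|^2\le d_g(x,y)^2\big(v_x+d_g(x,y)^p\big)^{2-2/p},\qquad v_y\le2\big(v_x+d_g(x,y)^p\big),$$
$$\hat\nu_B(v)\le R^p,\qquad|a_j|^2\le1,\qquad\mathsf E_j|a_j|^2\le q.$$
We may fix $F=0$ at one point, which makes the feasible set bounded. Since $0\le2-2/p\le1$, the program is convex in $v$ and the Gram matrix of the vectors.

Any admissible pair with $r(\hat\nu_B)\le R$ gives a feasible point with $F=f/2$, $v=\rho^p$ and $a_j=u_j$. The optimum is therefore at least half the supremum in the proposition. Take a feasible point whose value $V$ is at least half the optimum. By Cauchy–Schwarz, $V\le\|(|Z_j|)_j\|_{(q)}$.

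We use the Johnson–Lindenstrauss lemma in the following form. For any $s\ge2$ vectors, there is a linear map $\Lambda$ into $\mathbb R^{O(\log s)}$ that multiplies each of their norms by a factor in $[1/2,1]$. It can be computed in polynomial time (Engebretsen et al., 2002).

Apply it to all $F_x-F_y$ and all $Z_j$. Then $|Z_j|$ is at most twice the sum of the absolute values of the $O(L)$ coordinates of $\Lambda Z_j$. The norm $\|\cdot\|_{(q)}$ is monotone in absolute values. Hence some coordinate $\varphi$ of $\Lambda F$ satisfies
$$V_q(\varphi)\ge cV/L,\qquad|\varphi(x)-\varphi(y)|\le|F_x-F_y|.$$

Put $b=v^{1/p}$ and define $\rho$ as in Lemma 7. The second constraint gives $v/2\le\rho^p\le v$ on $\mathcal X$. Thus $r(\hat\nu_B)\le R$. By the first constraint, $(\varphi/2,\rho)$ satisfies the admissibility inequality on $\mathcal X$. Since $\rho\le b$ there, Lemma 7 applies to $\varphi/2$. It gives an admissible pair whose first component equals $\varphi/128$ on $\mathcal X$. Evaluating this pair at a new point requires only distances to $\mathcal X$. ∎

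### B.2 Sampling estimates

Fix $\nu_1,\dots,\nu_n\in\operatorname{supp}\mathbb P$. If $N\le T$ or $\varepsilon>1$, the bound of Theorem 5 follows from $\mathsf D\le1$. We therefore assume $N>T$ and $\varepsilon\le1$. Note that $N'\ge N/(4T)$ and $\varepsilon\ge\varepsilon^p\ge N^{-1/2}$.

Let $\eta(I)=C_0(|I|N')^{-1/d}+\varepsilon$, where $C_0^p$ is the constant in (3). Let $\mathcal E_0$ be the event that
$$W_p(\hat\nu_I,\nu_I)\le\eta(I)\quad\text{for all nonempty }I\subset[n].$$
Changing one point changes $W_p^p(\hat\nu_I,\nu_I)$ by at most $1/(|I|N')$. By McDiarmid's inequality, this quantity exceeds its mean by $\sqrt{2L/N'}$ with probability at most $e^{-4|I|L}$. There are at most $n^s$ subsets of size $s$, so $\mathcal E_0$ fails with probability at most $1/(nN)$. On $\mathcal E_0$,
$$W_p(\hat\nu_I,\nu_I)\le\eta(B)\,t^{-1/d}\quad\text{whenever }I\subset B,\ |I|=t|B|>0.\tag{9}$$

For a pair $(f,\rho)$ used by the algorithm, write $f_j=\nu_j(f)$ and $r_j=r(\nu_j)$. For $t\ge1$, let $\mathcal E_t$ be the event that all estimates in round $t$ satisfy
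$$|\tilde f_j-f_j|\le\varepsilon^p,\qquad|\tilde r_j-r_j|\le\varepsilon.$$
Since $r(\hat\nu_B)\le1$, we have $\rho\le2$, and $f$ oscillates by at most $3$. The pairs of round $t$ are independent of batch $t$. Apply Hoeffding's inequality to $f$ and $\rho^p$, and use $|\tilde r_j-r_j|^p\le|\tilde r_j^p-r_j^p|$.

There are at most $2n|\mathcal G|N$ estimates in all. For $C_2$ large, the event $\mathcal E=\bigcap_{t=0}^T\mathcal E_t$ therefore fails with probability at most $2/(nN)$.

### B.3 The number of blocks

**Lemma 8.** *The final partition satisfies $\mathbb E\big[|\Pi|\,\mathbf 1_{\mathcal E}\big]\le eA\varepsilon^{-k}$.*

*Proof.* Divide $[n]$ into at most $A\varepsilon^{-k}$ groups whose laws have diameter at most $\varepsilon$. Call a nonempty intersection of a group with a current block a *piece*. If $z$ ranges over an interval of length $\lambda$, then $\lfloor z+U\rfloor$ takes at most $1+\lambda$ values on average.

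Work on $\mathcal E_t$, which is determined before the offsets of round $t$ are drawn. By (2), the values $\tilde r_j$ in a piece differ by at most $3\varepsilon$. The first label thus multiplies the expected number of pieces by at most $1+3\varepsilon/w$.

In a resulting piece with label $b$, we have $(b+1)w\ge\max\{\tilde r_j,\varepsilon\}$. By (2),
$$|\tilde f_j-\tilde f_l|\le\varepsilon(\tilde r_j+2\varepsilon)^{p-1}+2\varepsilon^p\le5\varepsilon\,((b+1)w)^{p-1}.$$
The second label thus contributes a factor at most $1+5\varepsilon/w$.

Over all rounds, the total factor is at most $(1+5\varepsilon/w)^{2|\mathcal G|T}\le e$. Every block contains a piece. ∎

### B.4 Progress in one round

Define
$$\Psi(B)=\sum_{j,l\in B}W_p^p(\nu_j,\nu_l),\qquad\sigma(B)=\big(\Psi(B)/|B|^2\big)^{1/p}.$$
Call $B$ *tight* if $\sigma(B)\le C_3L^2(w+\eta(B))$, where $C_3$ is a sufficiently large constant.

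**Lemma 9.** *On $\mathcal E$, every child $B'$ of a block $B$ that is not tight satisfies $\Psi(B')\le(1-cL^{-4})\Psi(B)$. The constant $c$ does not depend on $C_1$.*

*Proof.* Write $\sigma=\sigma(B)$ and $\eta=\eta(B)$.

*Step 1: the search finds a test function with a large value.* Put $W_j=W_p(\nu_j,\nu_B)$. The triangle inequality gives $\mathsf E_jW_j^p\ge(\sigma/2)^p$. Indices with $W_j\le\sigma/4$ contribute at most half of this amount. Since $\sigma\ge1/N$, the remaining indices fall into $O(L)$ shells $\{R_0<W_j\le2R_0\}$.

The laws in one shell have diameter at most $4R_0$. They can therefore be divided into at most $A8^k$ sets of diameter at most $R_0/2$. For some shell and one such set $I$, of size $t|B|$,
$$tR_0^p\ge c\sigma^p/L,\qquad\text{hence}\qquad t^{1/p}R_0\ge c\sigma/L\ge8\eta.$$

By convexity, $\nu_I$ lies within $R_0/2$ of every $\nu_j$ with $j\in I$. Thus $W_p(\nu_I,\nu_B)\ge R_0/2$. By (9) and $d>p$,
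$$W:=W_p(\hat\nu_I,\hat\nu_B)\ge R_0/2-2\eta t^{-1/p}\ge R_0/4 .$$
Round $W$ and $t$ up to powers of $1/2$. Since $W\ge2\eta\ge1/N$ and $t\ge1/n$, this gives a pair $(R,q)\in\mathcal G$. Put $s=q^{1/p}R$, so that
$$R\ge s\ge\eta,\qquad s\ge c\sigma/L.$$

Apply Proposition 2 to $\hat\nu_B$ and $\hat\nu_I$, and take $u=\mathbf 1_I$. This gives an admissible pair with $r(\hat\nu_B)\le R$ and value at least $tW^p/64\ge cs^p$. By Proposition 3, the pair $(f,\rho)$ that the algorithm computes for $(R,q)$ satisfies
$$V_q(f)\ge cs^p/L.\tag{10}$$

*Step 2: the true variation of $f$ is controlled by the separated clouds.* Set $\Gamma_{jl}=W_p(\nu_j,\nu_l)$ if this round separates $j$ and $l$, and $\Gamma_{jl}=3w$ otherwise. For all $j,l\in B$,
$$|r_j-r_l|\le\Gamma_{jl},\qquad|f_j-f_l|\le\Gamma_{jl}(r_j+\Gamma_{jl})^{p-1}.\tag{11}$$
For separated clouds this is (2). For the others, equality of the labels gives $|r_j-r_l|\le w+2\varepsilon$ and $|f_j-f_l|\le w(\tilde r_j+2w)^{p-1}+2\varepsilon^p$. These imply (11), because $\varepsilon\le w$.

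Put $\tau_j=(\mathsf E_l\Gamma_{jl}^p)^{1/p}$ and $\tau=(\mathsf E_j\tau_j^p)^{1/p}$. By (2),
$$(\mathsf E_lr_l^p)^{1/p}=r(\nu_B)\le R+\eta\le2R.$$
Averaging (11) over $l$, with the inequalities of Minkowski and Hölder, gives
$$r_j\le2R+\tau_j,\qquad|f_j-\nu_B(f)|\le\tau_j(r_j+\tau_j)^{p-1}\le2R^{p-1}\tau_j+2\tau_j^p.\tag{12}$$

We always have $\|z\|_{(q)}\le\mathsf E_j|z_j|$. The exponent conjugate to $p$ is at least $2$, so Hölder's inequality also gives $\|z\|_{(q)}\le q^{1-1/p}(\mathsf E_j|z_j|^p)^{1/p}$. Therefore
$$\|(f_j-\nu_B(f))_j\|_{(q)}\le2s^{p-1}\tau+2\tau^p.\tag{13}$$

*Step 3: the search does not overfit.* Let $\xi_j=\hat\nu_j(f)-f_j$, and let $I'\subset B$ have size $t'|B|>0$. By (12), $r(\nu_{I'})\le2R+\tau(t')^{-1/p}$. Then (2), (9) and $d>p$ give
$$|\mathsf E_j\,\xi_j\mathbf 1_{I'}(j)|=t'\,|\hat\nu_{I'}(f)-\nu_{I'}(f)|\le2\eta R^{p-1}(t')^{1-1/d}+\eta(\tau+\eta)^{p-1}.$$

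Let $u$ be feasible in the definition of $\|\cdot\|_{(q)}$. For $0<\lambda<1$, each set $\{\pm u_j>\lambda\}$ has relative size at most $\min\{1,q/\lambda^2\}$. Since $d>2$,
$$\int_0^1\min\{1,q/\lambda^2\}^{1-1/d}\,d\lambda\le C\sqrt q\le Cq^{1-1/p}.$$
Integrating the previous estimate over these level sets yields
$$\|\xi\|_{(q)}\le C\eta\,(s+\tau+\eta)^{p-1}.\tag{14}$$
Subtracting the mean of $\xi$ at most doubles this norm, because $\|\mathbf 1\|_{(q)}=\sqrt q$ and $\|\xi\|_{(q)}\ge\sqrt q\,|\mathsf E_j\xi_j|$.

*Step 4: conclusion.* Combining (10), (13) and (14),
$$cs^p/L\le C(\tau+\eta)(s+\tau+\eta)^{p-1}.$$
Hence $\tau+\eta\ge cs/L\ge c\sigma/L^2$.

Let $\Psi_{\rm cut}$ be the part of $\Psi(B)$ contributed by separated pairs. Then $\tau\le3w+(\Psi_{\rm cut}/|B|^2)^{1/p}$. Since $B$ is not tight, a large $C_3$ absorbs the terms $3w$ and $\eta$. We obtain $\Psi_{\rm cut}\ge cL^{-2p}\Psi(B)\ge cL^{-4}\Psi(B)$. Finally, $\Psi(B')\le\Psi(B)-\Psi_{\rm cut}$. ∎

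### B.5 Proof of Theorem 5

Work on $\mathcal E$, and let $B_0\supset\dots\supset B_T$ be the successive blocks containing a given cloud. If none were tight, Lemma 9 would give, for $C_1$ large,
$$\Psi(B_T)\le n^2e^{-cT/L^4}<1/N.$$
But a block that is not tight has $\Psi\ge\varepsilon^p\ge1/N$. So every cloud belongs to a first tight block.

These first tight blocks form a partition $\Pi'$ coarser than $\Pi$. Apply (5) to each $B\in\Pi$ with $a=\nu_{B'}$, where $B\subset B'\in\Pi'$. By convexity,
$$\sum_iW_p^p(\nu_i,\nu_{B(i)})\le2^p\sum_{B'\in\Pi'}|B'|\,\sigma(B')^p.$$
Now use tightness, the bound $W_p(\hat\nu_B,\nu_B)\le\eta(B)$, and (6) for both partitions. Since $|\Pi'|\le|\Pi|$,
$$\mathsf D^p(\alpha^\Pi,\nu)\le CL^{2p}\Big[w^p+\Big(\frac{|\Pi|}{nN'}\Big)^{p/d}\Big]\quad\text{on }\mathcal E.$$

By Lemma 8 and Jensen's inequality, the expectation of the last term on $\mathcal E$ is at most $(CT\varepsilon^d)^{p/d}\le Cw^p$. The complement of $\mathcal E$ contributes at most $2/(nN)\le2w^p$. Consequently
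$$(\mathbb E\,\mathsf D^p(\alpha^\Pi,\nu))^{1/p}\le CL^2w\le CL^9\varepsilon\le CL^{12}\big[(nN)^{-1/(d+k)}+N^{-1/(2p)}\big].$$
The bound in $\mathbb W_p$ follows from (4). The algorithm solves at most $n|\mathcal G|T$ programs, each with $O((nN)^2)$ variables and constraints. ∎

## Appendix C. Lower bounds

Fix two closed geodesic balls $O,O'\subset\mathcal M$ at positive distance. For small $h$ and any $K\le ch^{-d}$, the ball $O$ contains pairs $(x_{l,+},x_{l,-})_{l\le K}$ with $d_g(x_{l,+},x_{l,-})=h$ and with all $2K$ points at least $h$ apart. To obtain them, take a $3h$-separated set in the concentric ball of half the radius, and give each point a companion at distance $h$.

We use Le Cam's bound: if the data laws under $\mathbb P_0$ and $\mathbb P_1$ are within $1/2$ in total variation, the minimax risk is at least $c\,\mathbb W_p(\mathbb P_0,\mathbb P_1)$.

For a first application, take two Dirac measures at distance one and give them weights $1/2\pm c/\sqrt n$, in either order. This yields
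$$\mathfrak R(\mathcal D(k,A))\ge cn^{-1/(2p)}.\tag{15}$$

### C.1 The number of clouds and the total number of points

**Lemma 10.** $\mathfrak R(\mathcal D(k,A))\ge c\max\{n^{-1/k},(nN)^{-1/(d+k)}\}$.

*Proof.* Let $h$ be a small constant times this maximum, and take $K\asymp h^{-d}$ pairs. In $O'$, fix $k$ disjoint closed subarcs $\zeta_1,\dots,\zeta_k$ of a minimizing geodesic, each parametrized by $[0,1]$ at constant speed. Let $\Theta=(h\mathbb Z\cap[0,1])^k$ and $m=|\Theta|\asymp h^{-k}$. For $\theta\in\Theta$ and $\omega\in\{\pm\}^K$, put
$$\nu_{\theta,\omega}=\frac1{2k}\sum_{b=1}^k\delta_{\zeta_b(\theta_b)}+\frac1{2K}\sum_{l=1}^K\delta_{x_{l,\omega_l}}.$$

For $\theta\ne\theta'$ and any signs, $W_p(\nu_{\theta,\omega},\nu_{\theta',\omega'})\asymp\|\theta-\theta'\|_\infty$. The upper bound follows by matching corresponding atoms. For the lower bound, the atom $\zeta_b(\theta_b)$ is at distance at least $c|\theta_b-\theta_b'|$ from the support of the other measure.

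Draw the sign vectors $\omega(\theta)$ independently and uniformly, and let $\mathbb P$ be uniform on $\{\nu_{\theta,\omega(\theta)}:\theta\in\Theta\}$. Every such $\mathbb P$ lies in $\mathcal D(k,A_0)$.

Reveal the label $\theta$ of each cloud. Call $\theta$ *light* if the clouds with this label contain at most $K/2$ points in total. By the choice of $h$, at most $\min\{n,2nN/K\}\le m/4$ labels are not light. Given the data, each light label has at least $K/2$ signs that remain independent and uniform.

If $\omega$ and $\omega'$ differ in $j$ places, then $W_p^p(\nu_{\theta,\omega},\nu_{\theta,\omega'})\ge h^pj/(2K)$. Put $\delta=h/(2\cdot16^{1/p})$. For any measure $\mu$, the sign vectors with $W_p(\mu,\nu_{\theta,\omega})\le\delta$ form a set of Hamming diameter at most $K/8$. For light $\theta$, this set has posterior probability at most $e^{-K/16}$, by Hoeffding's inequality.

Thus the expected $\widehat{\mathbb P}$-mass within distance $\delta$ of the light atoms of $\mathbb P$ is at most $me^{-K/16}\le1/4$, for $h$ small. These atoms carry $\mathbb P$-mass at least $3/4$. Hence $\mathbb E\,\mathbb W_p^p(\widehat{\mathbb P},\mathbb P)\ge\delta^p/2$. ∎

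### C.2 The size of each cloud

Take $K$ pairs with $h=cK^{-1/d}$. For $0<a\le1$ and $\theta\in[-1,1]^K$, put
$$\mu_\theta=\frac1{2K}\sum_{l=1}^K\big[(1+a\theta_l)\delta_{x_{l,+}}+(1-a\theta_l)\delta_{x_{l,-}}\big].$$
All displaced mass must travel at least $h$, and it can be moved within pairs. Therefore
$$W_p^p(\mu_\theta,\mu_{\theta'})=\frac{ah^p}{2K}\|\theta-\theta'\|_1.\tag{16}$$

**Lemma 11.** *Let $\pi_0,\pi_1$ be laws on $[-1,1]^K$ with the same moments of degree less than $\ell$. Let $\mathbb P_0,\mathbb P_1$ be their images under $\theta\mapsto\mu_\theta$. If $eNa^2/\ell\le\kappa\le1/2$ and $\kappa^\ell\le1/(8n^2)$, then the two data laws are within $1/2$ in total variation.*

*Proof.* Let $\Lambda_b$ be the density of one cloud under $\mathbb P_b$ with respect to $\mu_0^{\otimes N}$, and put $\pi=\pi_1-\pi_0$. Then
$$\|\Lambda_1-\Lambda_0\|_{L^2(\mu_0^{\otimes N})}^2=\iint\Big(1+\frac{a^2\langle\theta,\theta'\rangle}K\Big)^N d\pi(\theta)\,d\pi(\theta').$$
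In the binomial expansion, the terms of degree less than $\ell$ vanish. The others sum to at most
$$4\sum_{t\ge\ell}\binom Nta^{2t}\le4\sum_{t\ge\ell}\kappa^t\le8\kappa^\ell.$$
The total variation distance for one cloud is therefore at most $\sqrt{2\kappa^\ell}\le1/(2n)$. Sum over the $n$ clouds. ∎

**Proof of the lower bound in Theorem 4(a).** Take $K=1$, $a^2=1/(2eN)$, $\kappa=1/2$ and $\ell=\lceil\log_2(8n^2)\rceil$. Let $J\sim\operatorname{Bin}(\ell,1/2)$. Let $\pi_0$ and $\pi_1$ be the laws of $J/\ell$ given that $J$ is even and odd, respectively. Their moments of degree less than $\ell$ agree, because the $\ell$-th finite difference annihilates such polynomials.

By (16), the metric on this family is a multiple of $|\theta-\theta'|^{1/p}$. Since $k\ge p$, both meta-distributions lie in $\mathcal D(k,2)$. Their supports are at distance at least $(ah^p/(2\ell))^{1/p}\ge cL^{-1}N^{-1/(2p)}$. Lemma 11 and Le Cam's bound give this as a lower bound on the risk. Combine it with (15) and Lemma 10. ∎

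**Proof of the lower bound in Theorem 4(b).** By (15) and Lemma 10, only the third term remains. We may assume that $N$ is large, since otherwise $n$ is bounded and (15) suffices. Put
$$K=\lfloor(\log_2N)/(4p)\rfloor,\qquad\ell=\lceil K/10\rceil.$$

The binary entropy of $1/10$ is less than $0.47$. By the Gilbert–Varshamov bound, there is a binary linear code of length $K$, dimension at least $K/2$ and minimum distance at least $\ell$. Let $\Sigma\subset\{\pm1\}^K$ be its dual code, written in signs. Then $|\Sigma|\le2^{K/2}$, and every nonempty product of fewer than $\ell$ distinct coordinates has mean zero on $\Sigma$. Hence the uniform law $\pi_1$ on $\Sigma$ and the uniform law $\pi_0$ on $\{\pm1\}^K$ have the same moments of degree less than $\ell$.

Since $n\le N^\gamma$, a small constant $\kappa=\kappa(\gamma,p)\le1/2$ satisfies $\kappa^\ell\le1/(8n^2)$. Set $a^2=\kappa\ell/(eN)$, so that Lemma 11 applies.

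Both supports have at most $2^K$ elements. By (16), their diameters are at most $a^{1/p}\le N^{-1/(4p)}\le2^{-K}$. They are therefore covered by one set when $\varepsilon\ge2^{-K}$, and by at most $2^K\le\varepsilon^{-k}$ singletons otherwise. Thus $\mathbb P_0,\mathbb P_1\in\mathcal C(k,1)$.

At most $2^{K/2}\,2^{0.47K}\le2^{K-1}$ sign vectors lie within Hamming distance $K/10$ of $\Sigma$. By (16),
$$\mathbb W_p^p(\mathbb P_0,\mathbb P_1)\ge\frac{ah^p}{20}\ge c\,\frac{(\log N)^{1/2-p/d}}{\sqrt N}.$$
Le Cam's bound completes the proof. ∎
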